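\documentclass[authoryear,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{Exact Controllability of Neutral Stochastic Integro-Differential Equations with Rough Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the delays for which exact controllability of a linear system in a Hilbert space survives every bounded continuous delayed drift, with no Lipschitz or compactness assumption on that drift. Generators have compact resolvent, drifts are equicontinuous in time, and controls need not be adapted. For a continuous delay $\rho$ that is positive almost everywhere, this holds for all systems if and only if the level sets of $t-\rho(t)$ satisfy a Fourier decay condition. Almost every continuous delay satisfies the condition, and no nontrivial absolutely continuous delay does. Sufficiency holds in the presence of memory, fractional noise and a small neutral term. For linear conservative equations, a fractional Brownian delay with Hurst parameter below $1/2$ even allows almost diagonal delayed terms of the same order as the generator. The bound $1/2$ is sharp.
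\end{abstract}
\end{frontmatter}

\section{Introduction}

Exact controllability is the possibility of bringing a system to any prescribed state at a prescribed time. For semilinear equations one usually assumes it for the linear part and carries it over by a fixed point theorem. In finite dimension this works for every bounded continuous perturbation; see \cite{Lukes}, and \cite{Dauer} for delay systems. In infinite dimension the compactness required by Schauder's theorem cannot come from the semigroup, since a compact semigroup rules out exact controllability by a bounded control operator \citep{Triggiani,Hernandez}.

The available results therefore restrict the nonlinearity. For example, \cite{Obukhovskii} impose a smallness condition on a measure of noncompactness, \cite{Benedetti} assume continuity in the weak topology, and \cite{Zawiski} uses dissipativity. For equations driven by fractional Brownian motion, \cite{Lakhel} treated $H>1/2$, and \cite{BM} treated $H<1/2$ under a smallness condition on the Lipschitz constants. A large multiple of $\sin(\partial_ty)$ in a wave equation is neither small, nor compact, nor weakly continuous, nor dissipative. To our knowledge, it has not been observed that the delay itself can supply the missing compactness.

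We study the system of \cite{BM}. With $z(t)=x(t)+g(t,x(t-r(t)))$ it reads
\begin{equation}\label{eq1}
\left\{\begin{aligned}
dz(t)&=\Big[Az(t)+\int_0^tB(t-s)z(s)ds+f(t,x(t-\rho(t)))+Lu(t)\Big]dt\\
&\qquad+\sigma(t)dB^H(t),\qquad 0\le t\le T,\\
x(t)&=\varphi(t),\qquad -\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $A$ generates a semigroup on $X$ and has compact resolvent, $B(t)$ may have the same order as $A$, $L\in\mathcal L(U,X)$, and $H<1/2$. The delays $r,\rho:[0,T]\to[0,\tau]$ are continuous, and we write $\theta(t)=t-\rho(t)$. The drift $f$ is continuous, equicontinuous in time and of at most linear growth. The linear part is assumed exactly controllable. As in \cite{BM}, controls may depend on the whole path of the noise.

We call $\rho$ \emph{scrambling} if $\int_0^Te^{i\lambda s}k(\theta(s))ds\to0$ as $|\lambda|\to\infty$, uniformly over continuous functions $k$ that are bounded by $1$ and vanish on $(-\infty,0]$. Our results are the following.
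\begin{itemize}
\item If $\rho$ is scrambling, the Lipschitz constant of $f$ plays no role (Theorem \ref{th1}). When $g=0$, every sublinear drift preserves controllability, and a drift of arbitrary linear growth costs at most finitely many directions. A neutral term with a small Lipschitz constant is allowed.
\item If $\rho>0$ almost everywhere and $\rho$ is not scrambling, some bounded, locally Lipschitz drift destroys even the approximate controllability of a transport equation (Theorem \ref{th2}). For a constant delay in $(0,T)$, a bounded, globally Lipschitz drift can destroy exact controllability (Proposition \ref{prop}).
\item Any continuous function plus a fractional Brownian path is almost surely scrambling. An absolutely continuous delay is never scrambling, unless $\theta\le0$ throughout (Theorem \ref{th3}).
\item Delays in the highest order term are a known source of ill-posedness \citep{Dreher}. Consider $x'=Ax+\alpha Fx(t-\rho(t))+Lu$ with zero history, $A$ skew-adjoint, and $F$ almost diagonal and of the same order as $A$. A positive fractional Brownian delay with Hurst parameter below $1/2$ makes this equation well posed, and exactly controllable for all $\alpha$ outside a discrete set. For Hurst parameters at least $1/2$, well-posedness fails when $F=A$ and $\alpha\neq0$ (Theorem \ref{th4}).
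\end{itemize}

Several ideas come from earlier work. Regularization by oscillatory integrals along irregular paths is due to \cite{CatGub} and \cite{ChoGub}, and its formulation through prevalence to \cite{GalGub}. Fourier decay on the zero set of fractional Brownian motion was studied by \cite{Fouche}. In finite dimension, \cite{Michiels} showed that a rapidly varying delay acts like a distributed one. Our counterexamples exploit the failure of Brouwer's theorem in Hilbert space \citep{Kakutani}.

Section 2 recalls the tools we need and proves the compactness lemma. Section 3 contains the main results, and Section 4 applies them to wave equations.

\section{Preliminaries}

The spaces $X,Y,U$ are real separable Hilbert spaces, complexified when needed, and $(\Omega,\mathcal F,\mathbb P)$ is complete. We write $\jb{\lambda}=1+|\lambda|$, $\hat h(\lambda)=\int e^{-i\lambda s}h(s)ds$ and $(a*h)(t)=\int_0^ta(t-s)h(s)ds$. Functions on $[0,T]$ are extended by zero.

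Let $\beta^H$ be a real fractional Brownian motion with $H\in(0,1)$. It is a Volterra integral of a Wiener process \citep{Nualart}, so its germ $\sigma$-field at time $0$ is trivial. It is locally nondeterministic \citep{Berman,Pitt}: for $s_1<\dots<s_n$,
$$\mathrm{Var}\Big(\sum_{j=2}^na_j\big(\beta^H(s_j)-\beta^H(s_{j-1})\big)\Big)\ge c_n\sum_{j=2}^na_j^2(s_j-s_{j-1})^{2H}.$$
Take $2n$ ordered times and signs $\epsilon_j=\pm1$ with sum zero. Then $a_j=\sum_{l\ge j}\epsilon_l$ is odd for even $j$, and hence
\begin{equation}\label{lnd}
\Big|\E\exp\Big(i\mu\sum_{j=1}^{2n}\epsilon_j\beta^H(s_j)\Big)\Big|\le\prod_{j=1}^n\exp\big(-c_n'\mu^2(s_{2j}-s_{2j-1})^{2H}\big).
\end{equation}

The noise $B^H$ in (\ref{eq1}) is a $Y$-valued fractional Brownian motion with trace class covariance $Q$ and $H<1/2$. Let $\mathcal L_2^0(Y,X)$ be the space of $Q$-Hilbert--Schmidt operators. For $k$ in the Sobolev space $W^{1/2-H,2}(\R;\mathcal L_2^0)$, the Wiener integral satisfies \citep{Pipiras}
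\begin{equation}\label{iso}
\E\Big\|\int k\,dB^H\Big\|^2=c_H\int_\R\|\hat k(\lambda)\|_{\mathcal L_2^0}^2|\lambda|^{1-2H}d\lambda .
\end{equation}

We turn to resolvent operators. Let $Z$ be $D(A)$ with the graph norm, and assume:
\begin{itemize}
\item[$(\mathcal H.1)$] $A$ generates a $C_0$-semigroup $S(t)$ on $X$ and has compact resolvent.
\item[$(\mathcal H.2)$] $B(t)\in\mathcal L(Z,X)$. For each $y\in Z$, $B(\cdot)y\in W^{1,1}_{loc}([0,\infty);X)$ and $\|\frac d{dt}B(t)y\|\le c(t)\|y\|_Z$, where $c$ is locally integrable.
\end{itemize}
By \cite{Grimmer} and \cite{Desch} there is a unique strongly continuous family $R(t)\in\mathcal L(X)$ with $R(0)=I$ such that, for $y\in Z$, $R(\cdot)y\in\mathcal C^1([0,T];X)\cap\mathcal C([0,T];Z)$ and
\begin{equation}\label{res}
R'y=ARy+B*Ry=RAy+R*By .
\end{equation}
We put $D=\sup_{t\le T}\|R(t)\|$.

\begin{lemma}\label{lem1}
Under $(\mathcal H.1)$ and $(\mathcal H.2)$, the maps $h\mapsto1*S*h$ and $h\mapsto1*R*h$ are compact from $L^2(0,T;X)$ to $\mathcal C([0,T];X)$. Moreover
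$$R*h=\mathcal T_1(S*h)+\mathcal T_2h,$$
where $\mathcal T_1$ is bounded on $\mathcal C([0,T];X)$ and $\mathcal T_2:L^2(0,T;X)\to\mathcal C([0,T];X)$ is compact.
\end{lemma}
\begin{proof}
Let $R_1=1*R$. Integrating (\ref{res}) gives $Ry-y=AR_1y+B*R_1y$. By Gronwall's lemma and density, $\|R_1(t)y\|_Z\le C\|y\|$ for all $y\in X$. If $h$ is bounded in $L^2$, then $R_1*h$ is bounded in $\mathcal C([0,T];Z)$ and its derivative $R*h$ is bounded in $\mathcal C([0,T];X)$. The embedding $Z\subset X$ is compact, so Ascoli's theorem gives the first claim. The case $B=0$ gives it for $S$.

Fix a real $a_0$ in the resolvent set of $A$ and let $B_0(t)=B(t)(a_0-A)^{-1}$. Since $\|B_0(t)-B_0(s)\|\le C\int_s^tc$, the operator
$$\mathcal Bq(t)=B_0(0)q(t)+\int_0^tdB_0(s)q(t-s)$$
extends boundedly to $L^2(0,T;X)$, and $B_0*q=1*\mathcal Bq$.

Let $h\in\mathcal C([0,T];Z)$ and $v=S*h$, so that $v'=Av+h$ and $v(0)=0$. Differentiating $s\mapsto R(t-s)v(s)$ and using (\ref{res}), we find $R*h=v+R*(B*v)$. Also $B*v=B_0*(a_0v-v'+h)$ and $B_0*v'=\mathcal Bv$. Therefore
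$$R*h=\big[v+R*(a_0B_0*v-\mathcal Bv)\big]+R_1*\mathcal Bh .$$
This is the required decomposition, and it extends to $h\in L^2$ by density.
\end{proof}

Let $\mathcal K_X$ be the set of continuous $k:\R\to X$ with $\|k\|_\infty\le1$ and $k=0$ on $(-\infty,0]$. For a real function $\rho$ on $[0,T]$ and $p\in L^1(0,T)$, put
$$m(p,\lambda)=\sup_{k\in\mathcal K_{\mathbb C}}\Big|\int_0^Tp(s)e^{i\lambda s}k(\theta(s))ds\Big| .$$

\begin{definition}
The function $\rho$ is scrambling if $m(1,\lambda)\to0$ as $|\lambda|\to\infty$.
\end{definition}

The number $m(1,\lambda)$ is the $L^1$ norm, on $\{\theta>0\}$, of the conditional expectation of $e^{i\lambda s}$ given $\theta(s)$. The condition thus says that the conditional measures on the level sets of $\theta$ have Fourier transforms tending to zero in the mean.

The seminorm $m(\cdot,\lambda)$ is dominated by the $L^1$ norm, and $m(e^{i\mu\cdot},\lambda)=m(1,\lambda+\mu)$. By density of trigonometric polynomials, a scrambling delay satisfies
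\begin{equation}\label{mp}
\lim_{|\lambda|\to\infty}m(p,\lambda)=0\qquad\text{for every }p\in L^1(0,T).
\end{equation}

The next lemma is the key to our results. It assumes nothing about the range of $k$ beyond boundedness, and nothing about its modulus of continuity.

\begin{lemma}\label{lem2}
Assume $(\mathcal H.1)$ and $(\mathcal H.2)$. Let $\rho$ be scrambling and let $p:[0,T]\to[0,1]$ be continuous. Then $\{R*(p\cdot k\circ\theta):k\in\mathcal K_X\}$ is relatively compact in $\mathcal C([0,T];X)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem1} we may replace $R$ with $S$. Put $h=p\cdot k\circ\theta$, $S_T=1_{[0,T]}S$ and $v=S_T*h\in L^2(\R;X)$. Then $v=S*h$ on $[0,T]$.

Let $\mathcal V$ be the closed span in $L^2(0,T)$ of the functions $k_0\circ\theta$, $k_0\in\mathcal K_{\mathbb C}$. The orthogonal projection $P$ onto $\mathcal V$ is $1_{\{\theta>0\}}$ times the conditional expectation given $\theta$. Thus $P(pe^{i\lambda\cdot})$ is a Borel function of $\theta$, bounded by $1$ and vanishing on $\{\theta\le0\}$. Approximating that Borel function by elements of $\mathcal K_{\mathbb C}$, we get
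$$\|P(pe^{i\lambda\cdot})\|_{L^2}^2=\int_0^Tpe^{i\lambda s}\,\overline{P(pe^{i\lambda\cdot})}\,ds\le m(p,\lambda).$$

Choose an orthonormal basis $(\psi_j)$ of $\mathcal V$ and expand $k\circ\theta=\sum_j\psi_jy_j$, with $y_j\in X$ and $\sum_j\|y_j\|^2\le T$. Then
$$\hat v(\lambda)=\sum_j\widehat{p\psi_j}(\lambda)\,\hat S_T(\lambda)y_j,\qquad\sum_j|\widehat{p\psi_j}(\lambda)|^2=\|P(pe^{i\lambda\cdot})\|_{L^2}^2 .$$
The Cauchy--Schwarz inequality and Plancherel's theorem give
$$\int_{|\lambda|>N}\|\hat v\|^2d\lambda\le\sup_{|\lambda|>N}m(p,\lambda)\sum_j2\pi\int_0^T\|S(t)y_j\|^2dt\le C\sup_{|\lambda|>N}m(p,\lambda).$$
By (\ref{mp}) this tends to zero uniformly in $k$. Hence the averages $v_\delta(t)=\delta^{-1}\int_{t-\delta}^tv$ converge to $v$ in $L^2$ as $\delta\to0$, uniformly in $k$. For fixed $\delta$, Lemma \ref{lem1} shows that the $v_\delta$ form a relatively compact subset of $L^2(0,T;X)$. So do the functions $v$.

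Finally, uniformly in $k$ and $t\in[0,T]$,
$$v(t)=\frac1\varepsilon\int_0^\varepsilon S(a)v(t-a)da+O(\varepsilon).$$
The first term is a bounded operator from $L^2(0,T;X)$ to $\mathcal C([0,T];X)$ applied to $v$. The functions $v$ therefore form a totally bounded subset of $\mathcal C([0,T];X)$.
\end{proof}

For random delays we use the oscillatory integral
$$K(\lambda,\mu)=\int_0^Te^{-i\lambda s+i\mu\theta(s)}ds .$$
The Hurst parameter $H'$ of the delay is unrelated to that of the noise.

\begin{lemma}\label{lem3}
Let $\rho=\rho_0+\varepsilon_0\beta^{H'}$, with $\rho_0$ deterministic and continuous, $\varepsilon_0>0$ and $H'\in(0,1)$. Almost surely, for each $\nu<1/(2H')$ there is $C$ such that $|K(\lambda,\mu)|\le C\jb\mu^{-\nu}$ for all $\lambda,\mu\in\R$.
\end{lemma}
\begin{proof}
By Plancherel's theorem, $\int_\R|K(\lambda,\mu)|^{2n}d\lambda$ is $2\pi$ times the integral of $\exp(i\mu\sum_j\epsilon_j\theta(s_j))$ over $\{s\in[0,T]^{2n}:\sum_j\epsilon_js_j=0\}$. Here $n$ of the signs are $+1$ and $n$ are $-1$, and the measure is Lebesgue measure in any $2n-1$ of the coordinates.

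Take expectations, order the times and apply (\ref{lnd}). The deterministic part of $\theta$ contributes a factor of modulus one. Eliminate the largest time by the constraint and bound its Gaussian factor by $1$. Integrating the other $n-1$ factors in $s_2,s_4,\dots,s_{2n-2}$ gives
$$\E\int_\R|K(\lambda,\mu)|^{2n}d\lambda\le C_n\jb\mu^{-(n-1)/H'} .$$
With $b_n=(n-1)/H'-2$, it follows that $\iint|K|^{2n}\jb\mu^{b_n}d\lambda\,d\mu<\infty$ almost surely.

The function $K$ is bounded by $T$ and Lipschitz on $\R^2$, with a random constant $\ell\ge T$. If $|K(\lambda,\mu)|=a$, then $|K|\ge a/2$ on the disc of radius $a/(2\ell)$ about $(\lambda,\mu)$. Hence $|K(\lambda,\mu)|^{2n+2}\jb\mu^{b_n}$ is bounded. Since $b_n/(2n+2)\to1/(2H')$, the lemma follows.
\end{proof}

\section{Main Results}

We impose the following conditions on the data of (\ref{eq1}).
\begin{itemize}
\item[$(\mathcal H.3)$] $f:[0,T]\times X\to X$ is continuous, $\|f(t,x)\|\le C+c_f\|x\|$, and
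$$\sup_{x\in X}\frac{\|f(t,x)-f(s,x)\|}{1+\|x\|}\longrightarrow0\quad\text{as }|t-s|\to0 .$$
\item[$(\mathcal H.4)$] $g:[0,T]\times X\to X$ is continuous, and $\|g(t,x)-g(t,y)\|\le c_g\|x-y\|$ with $c_g<1$.
\item[$(\mathcal H.5)$] $\sigma:[0,T]\to\mathcal L_2^0(Y,X)$ is H\"older continuous of order $\gamma>1/2-H$, and $\sigma\in L^2(0,T;\mathcal L_2^0(Y,Z))$.
\item[$(\mathcal H.6)$] The operator $Wu=(R*Lu)(T)$ maps $L^2(0,T;U)$ onto $X$.
\end{itemize}
Fix a bounded right inverse $W^{-1}$ of $W$, and set
$$\Lambda_ty=(R*LW^{-1}y)(t),\quad\Gamma=\sup_{t\le T}\|\Lambda_t\|,\quad\Xi(t)=\int_0^tR(t-s)\sigma(s)dB^H(s).$$

\begin{definition}
A mild solution of (\ref{eq1}) is an element $x$ of $L^2(\Omega;\mathcal C([-\tau,T];X))$ that equals $\varphi$ on $[-\tau,0]$ and satisfies, for $t\in[0,T]$,
\begin{align*}
x(t)={}&R(t)\big(\varphi(0)+g(0,\varphi(-r(0)))\big)-g(t,x(t-r(t)))\\
&+\int_0^tR(t-s)\big[Lu(s)+f(s,x(\theta(s)))\big]ds+\Xi(t)\quad\text{a.s.}
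\end{align*}
\end{definition}

\begin{definition}
Let $E$ be a subspace of $X$. The system (\ref{eq1}) is controllable modulo $E$ if, for all $\varphi\in L^2(\Omega;\mathcal C([-\tau,0];X))$ and $x_1\in L^2(\Omega;X)$, there are a control $u\in L^2(\Omega;L^2(0,T;U))$ and a mild solution with $x(T)-x_1\in E$ almost surely. It is controllable if this holds with $E=\{0\}$.
\end{definition}

When $f$ is Lipschitz in $x$, Gronwall's lemma shows that the mild solution is unique.

\begin{theorem}\label{th1}
Assume $(\mathcal H.1)$--$(\mathcal H.6)$ and let $\rho$ be scrambling.
\begin{itemize}
\item[(i)] If $(1+\Gamma)(c_g+DTc_f)<1$, then (\ref{eq1}) is controllable.
\item[(ii)] Let $\kappa=Dc_f/(1-c_g)$. If $\Gamma c_ge^{\kappa T}<1-c_g$, then (\ref{eq1}) is controllable modulo a finite-dimensional subspace.
\end{itemize}
In particular, when $g=0$, (i) applies to every bounded or sublinear $f$, and (ii) applies whatever the size of $c_f$.
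\end{theorem}

For comparison, let $\ell_f$ be the Lipschitz constant of $f$ and $\Gamma_0=D\sqrt T\|L\|\|W^{-1}\|\ge\Gamma$. The condition of \cite{BM} is $(1+\Gamma_0^2)(c_g^2+D^2T^2\ell_f^2)<1/4$. It implies the inequality in (i) with $c_f=\ell_f$. In Theorem \ref{th1}, $\ell_f$ may be infinite.

\begin{proof}
\textbf{Step 1.} We show that $\Xi$ has a version in $L^2(\Omega;\mathcal C([0,T];X))$. Let $k_t=1_{[0,t]}R(t-\cdot)\sigma$ and $\gamma'=\min(\gamma,1/2)$. As noted in \cite{BM}, (\ref{res}) gives $\|R(t)y-R(s)y\|\le C|t-s|\|y\|_Z$. With $(\mathcal H.5)$ we obtain, in the norm of $L^2(\R;\mathcal L_2^0)$,
$$\|k_t-k_{t'}\|\le C|t-t'|^{1/2},\qquad\|k_t(\cdot+a)-k_t\|\le C|a|^{\gamma'} .$$
So $(k_t)$ is bounded in $W^{s,2}$ for some $s\in(1/2-H,\gamma')$. Interpolation and (\ref{iso}) give $\E\|\Xi(t)-\Xi(t')\|^2\le C|t-t'|^\eta$ for some $\eta>0$. Since $\Xi$ is Gaussian, Kolmogorov's criterion applies. In particular,
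$$\Theta=1+\|x_1\|+\|\varphi\|_\infty+\|\Xi\|_\infty\in L^2(\Omega).$$

\textbf{Step 2.} For $x\in\mathcal C([-\tau,T];X)$ let $\tilde x(a)=x(\min(a,0))$ and
$$\mathcal Nx=R*\big[f(\cdot,x\circ\theta)-f(\cdot,\tilde x\circ\theta)\big].$$
The map $\mathcal N$ is continuous by dominated convergence. We claim that
\begin{equation}\label{cpt}
\big\{(1+\|x\|_\infty)^{-1}\mathcal Nx:\ x\in\mathcal C([-\tau,T];X)\big\}
\end{equation}
is relatively compact in $\mathcal C([0,T];X)$.

Given $\varepsilon>0$, $(\mathcal H.3)$ provides a finite continuous partition of unity $(p_j)$ and times $s_j$ with $\|f(s,y)-\sum_jp_j(s)f(s_j,y)\|\le\varepsilon(1+\|y\|)$. The function
$$k_j(a)=(1+\|x\|_\infty)^{-1}\big[f(s_j,x(a))-f(s_j,\tilde x(a))\big],$$
extended by constants, lies in a fixed multiple of $\mathcal K_X$. Each element of (\ref{cpt}) is within $2DT\varepsilon$ of $\sum_jR*(p_j\cdot k_j\circ\theta)$. Lemma \ref{lem2} proves the claim.

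In case (i) let $\Pi=0$. In case (ii) choose $\varepsilon\in(0,1)$ with $\Gamma(c_g+\varepsilon)e^{\kappa T}<1-c_g$. By the claim there is a finite rank orthogonal projection $\Pi$, independent of $\varphi$, $x_1$ and the noise, such that
$$\|(I-\Pi)\mathcal Nx(T)\|\le\varepsilon(1+\|x\|_\infty)\qquad\text{for all }x .$$

\textbf{Step 3.} Fix a sample point. For continuous $x$ equal to $\varphi$ on $[-\tau,0]$, the function $\tilde x=\tilde\varphi$ does not depend on $x$. Define
\begin{align*}
b&=R(\cdot)\big(\varphi(0)+g(0,\varphi(-r(0)))\big)+R*f(\cdot,\tilde\varphi\circ\theta)+\Xi,\\
\mathcal Gx(t)&=-g(t,x(t-r(t))),\\
y_x&=x_1-b(T)-\mathcal Gx(T)-(I-\Pi)\mathcal Nx(T).
\end{align*}
Let $\Psi x=\varphi$ on $[-\tau,0]$ and
$$\Psi x(t)=b(t)+\mathcal Gx(t)+\mathcal Nx(t)+\Lambda_ty_x,\qquad t\in[0,T].$$
The two formulas agree at $t=0$. A fixed point of $\Psi$ solves the mild equation with $u=W^{-1}y_x$. Since $\Lambda_T=I$, it satisfies $x(T)=x_1+\Pi\mathcal Nx(T)$.

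The terms of $\Psi$ containing $\mathcal G$ have Lipschitz constant at most $(1+\Gamma)c_g$, which is less than $1$ in both cases. The terms containing $\mathcal N$ form a compact continuous map. By \cite{Darbo}, the sum of a contraction and a compact continuous map has a fixed point in every nonempty closed bounded convex set that it maps into itself. We exhibit such a set, with $M=C'\Theta$ and $C'\ge1$ a large deterministic constant.

In case (i), $\|x\|_\infty\le M$ implies
$$\|\Psi x\|_\infty\le C\Theta+(1+\Gamma)(c_g+DTc_f)M\le M .$$
In case (ii), suppose that $\|x(t)\|\le Me^{\kappa t}$ on $[0,T]$. Since $Dc_f\int_0^te^{\kappa s}ds=(1-c_g)(e^{\kappa t}-1)$, we get
\begin{align*}
\|\Psi x(t)\|&\le C\Theta+c_gMe^{\kappa t}+(1-c_g)M(e^{\kappa t}-1)+\Gamma(c_g+\varepsilon)Me^{\kappa T}\\
&\le Me^{\kappa t} .
\end{align*}
In both cases $\Psi$ has a fixed point with $\|x\|_\infty\le C''\Theta$.

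\textbf{Step 4.} The set of pairs $(\omega,x)$ such that $x$ is a fixed point satisfying this bound is product measurable, with nonempty sections. The space $\mathcal C([-\tau,T];X)$ is Polish and $\mathcal F$ is complete. Aumann's selection theorem \citep[Chapter III]{Castaing} therefore gives a measurable choice of $x$. Both $x$ and $u=W^{-1}y_x$ are bounded by multiples of $\Theta$, hence square integrable. We take $E=\Pi X$.
\end{proof}

We now show that scrambling is necessary. Let $\mathbb T=\R/T\mathbb Z$, and let $X=U=L^2(\mathbb T;\mathbb C)$, regarded as a real space. For $0<\delta<T$ consider
\begin{equation}\label{tr}
\partial_tx+\partial_\xi x=f(t,x(t-\rho(t)))+1_{(0,\delta)}(\xi)u(t,\xi).
\end{equation}
This is (\ref{eq1}) with $A=-\partial_\xi$ and $B=g=\sigma=0$. Hypothesis $(\mathcal H.1)$ holds, and so does $(\mathcal H.6)$, because $WW^*=\delta I$.

\begin{theorem}\label{th2}
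Suppose that the continuous delay $\rho$ is positive almost everywhere and is not scrambling. Then there are $\delta\in(0,T)$, a history $\varphi$, and a drift $f(t,x)=p(t)f_0(x)$, with $p$ smooth and $f_0$ bounded and locally Lipschitz, such that the solutions of (\ref{tr}) satisfy $\inf_u\|x(T)\|>0$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} Let $O=\{s\in(0,T):\rho(s)>0,\ \theta(s)>0\}$. Call a compact interval $J\subset O$ \emph{short} if $\max_J\theta<\min J$. Every point of $O$ is interior to a short interval. Given a short $J$, choose $\delta$ with
$$2\delta<\min_J\theta,\qquad\max J<T-2\delta .$$
If $f(s,\cdot)=0$ for $s\notin J$, the drift reads the state only before it starts to act. Hence (\ref{tr}) has a unique solution for each control.

Put $w(t,\eta)=x(t,\eta+t)$. For $\eta\in(-\delta,0)$, the characteristic $s\mapsto\eta+s$, $0\le s\le T$, meets the arc $(0,\delta)$ only at times $s<2\delta$. So there is a function $w_*$, depending on the control, such that for $\eta\in(-\delta,0)$
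\begin{equation}\label{frozen}
\begin{aligned}
w(t,\eta)&=w_*(\eta)\qquad(2\delta\le t\le\min J),\\
x(T,\eta)&=w_*(\eta)+\int_Jf(s,x(\theta(s)))(\eta+s)\,ds .
\end{aligned}
\end{equation}

\textbf{Step 2.} We select the frequencies. Since $\rho>0$ almost everywhere, $m(1,\lambda)=m(1_O,\lambda)$. Smooth real functions supported in short intervals span a dense subspace of $L^1(O)$. Hence there is such a function $p$, supported in a short $J$, for which $m(p,\lambda)\not\to0$.

The same holds along the lattice $\Lambda=(2\pi/T)\mathbb Z$. Indeed, take $\psi\in\mathcal C_c^\infty(0,T)$ equal to $1$ on $J$. Expanding $\psi e^{i\lambda\cdot}$ in a Fourier series gives
$$m(p,\lambda)\le T^{-1}\sum_{\mu\in\Lambda}|\hat\psi(\mu-\lambda)|\,m(p,\mu),$$
so decay on $\Lambda$ would imply decay on $\R$. Note also that $m(p,\cdot)$ is even. After uniform approximation and multiplication by constants, we obtain $c_0>0$, positive $\lambda_n\in\Lambda$ tending to infinity, and Lipschitz functions $k_n$ with $|k_n|\le1$, such that
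\begin{equation}\label{reson}
\int_Jp(s)e^{i\lambda_ns}k_n(\theta(s))ds=c_0\qquad(n\ge1).
\end{equation}

Let $e_n(\xi)=e^{i\lambda_n\xi}$, and let $P_n$ be the projection onto the Fourier frequencies $\ge\lambda_n/2$. Fix a smooth $\chi$ supported in $(-\delta,0)$ with $\|\chi\|_{L^2}=1$. Passing to a subsequence, we may assume that $\lambda_{n+1}\ge4\lambda_n$ and
$$\|\chi e_n-(P_n-P_{n+1})(\chi e_n)\|\le2^{-n-2}.$$
The projections $P_n-P_{n+1}$ are mutually orthogonal. So every finite sequence $(d_n)_{n\ge n_0}$ of unit $\ell^2$ norm satisfies
\begin{equation}\label{low}
\Big\|P_{n_0}\Big(\chi\sum_nd_ne_n\Big)\Big\|\ge\frac78-\frac14\ge\frac12 .
\end{equation}

\textbf{Step 3.} We construct the drift. For $y\in X$ let $q_0(y)=0$ and
$$q_n(y)=\min\{1,(2-\|P_ny\|)_+\}\qquad(n\ge1).$$
This sequence is nondecreasing, and it equals $1$ for large $n$, locally uniformly in $y$. Let $d(y)$ be the nonzero sequence $(q_n(y)-q_{n-1}(y))_{n\ge1}$ divided by its $\ell^2$ norm. Locally only finitely many of its entries are nonzero, and $d$ is locally Lipschitz. It is invariant under translations of $y$, and
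\begin{equation}\label{tail}
d_n(y)\ne0\ \Longrightarrow\ \|P_ny\|<2 .
\end{equation}

Take the history $\varphi(t,\xi)=\xi$ for $0<\xi<T$, and put
$$a(x)=\mathrm{Re}\,\frac1\delta\int_{T-\delta}^T(\xi-x(\xi))d\xi .$$
This functional reads the time from the state. Indeed, let $t\in\theta(J)$ and $\xi\in(T-\delta,T)$. The drift has not yet acted, and the backward characteristic stays in $(\delta,T)$. Thus $x(t,\xi)=\xi-t$ and $a(x(t))=t$, whatever the control. Define
$$f_0(x)=\frac6{c_0}\sum_{n\ge1}d_n\big(\chi(\cdot-a(x))\,x\big)\,k_n(a(x))\,e_n .$$
It is locally Lipschitz and bounded by $6\sqrt T/c_0$.

\textbf{Step 4.} For $s\in J$, the function $\chi(\cdot-\theta(s))x(\theta(s))$ is a translate of $\chi w_*$. The coefficients appearing in $f_0(x(\theta(s)))$ are therefore $d_n=d_n(\chi w_*)$, independent of $s$. By (\ref{frozen}) and (\ref{reson}),
$$\chi x(T)=\chi w_*+6\chi\sum_nd_ne_n .$$
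Let $n_0$ be the first index with $d_{n_0}\ne0$. Then (\ref{low}) and (\ref{tail}) give $\|P_{n_0}(\chi x(T))\|\ge3-2=1$. Hence $\|x(T)\|\ge1/\|\chi\|_\infty$ for every control.
\end{proof}

Theorems \ref{th1} and \ref{th2} together give the announced characterization.

\begin{corollary}
For a continuous delay $\rho$ that is positive almost everywhere, the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is scrambling.
\item[(b)] Every system (\ref{eq1}) with this delay that satisfies $(\mathcal H.1)$--$(\mathcal H.6)$, with $g=0$ and $f$ bounded, is controllable.
\end{itemize}
\end{corollary}

Both alternatives occur, and scrambling is the typical one.

\begin{theorem}\label{th3}
\begin{itemize}
\item[(i)] For every $\rho_0\in\mathcal C([0,T])$, $\varepsilon_0>0$ and $H'\in(0,1)$, the function $\rho_0+\varepsilon_0\beta^{H'}$ is almost surely scrambling. Thus scrambling functions are prevalent in $\mathcal C([0,T])$, in the sense of \cite{Hunt}.
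\item[(ii)] An absolutely continuous delay with $\max\theta>0$ is not scrambling.
\end{itemize}
\end{theorem}
\begin{proof}
(i) In the definition of $m$ we may cut $k$ off outside a bounded neighbourhood of $\theta([0,T])$. For smooth $k$ of compact support,
$$\int_0^Te^{i\lambda s}k(\theta(s))ds=\frac1{2\pi}\int_\R\hat k(\mu)K(-\lambda,\mu)d\mu .$$
By uniform approximation, $m(1,\lambda)\le C\|K(-\lambda,\cdot)\|_{L^2}$. For each $\mu$, $K(-\lambda,\mu)\to0$ by the Riemann--Lebesgue lemma. Lemma \ref{lem3} with $\nu>1/2$ justifies dominated convergence. The set of scrambling functions is Borel, because $m(1,\lambda)$ is lower semicontinuous in $\rho$. As $\rho_0$ is arbitrary, it is prevalent.

(ii) Since $\theta(0)\le0$, we have $\theta'>0$ on a subset of $\{\theta>0\}$ of positive measure. This subset is covered by the closed sets
$$\{s:\theta(s')-\theta(s)\ge(s'-s)/j\ \text{for all }s'\in[s,s+1/j]\cap[0,T]\},\qquad j\ge1 .$$
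Hence $\theta$ is injective on some compact $G\subset\{\theta>0\}$ of positive measure. For each $\lambda$, Tietze's theorem gives $k\in\mathcal K_{\mathbb C}$ with $k(\theta(s))=e^{-i\lambda s}$ on $G$. Then $m(1_G,\lambda)=|G|$, so (\ref{mp}) fails.
\end{proof}

Part (i) of the next result shows that, for constant delays, the smallness condition of \cite{BM} cannot be dropped even when $f$ is bounded. Parts (ii) and (iii) show that Theorem \ref{th1}(i) needs some restriction on $c_f$ and on $g$.

\begin{proposition}\label{prop}
For suitable $\delta$, controllability of (\ref{tr}) is destroyed:
\begin{itemize}
\item[(i)] by a bounded, globally Lipschitz drift satisfying $(\mathcal H.3)$, if $\rho$ is a constant in $(0,T)$;
\item[(ii)] by a linear drift of rank one satisfying $(\mathcal H.3)$, if $0<\rho(s)<s$ for some $s\in(0,T)$;
\item[(iii)] by a linear neutral term of rank one, with $f=0$, if $0<r(T)<T$.
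\end{itemize}
\end{proposition}
\begin{proof}
For (i) and (ii), take $J$ and $\delta$ as in Step 1 of the proof of Theorem \ref{th2}, and a smooth $p$ supported in $J$ with $\int p=1$.

(i) Choose $\lambda_1\in\Lambda$ with $0<2\pi/\lambda_1<\delta/2$, and let $\lambda_n=2^{n-1}\lambda_1$ and $e_n(\xi)=e^{i\lambda_n\xi}$. Let $\chi$ be a tent function of half-width $2\pi/\lambda_1$ and integral $1$, supported in $(-\delta,0)$. Its Fourier transform vanishes at the nonzero multiples of $\lambda_1$, so $\int\chi e_m\bar e_n=\delta_{mn}$.

On the unit ball of $\ell^2$ consider the following variant of Kakutani's map, with $0^2/|0|=0$:
$$\Upsilon(z)=\big(1-\|z\|,\ z_1^2/|z_1|,\ z_2^2/|z_2|,\dots\big).$$
Extend it to $\ell^2$ by radial retraction. It is Lipschitz and takes values in the unit ball. A fixed point would satisfy $|z_{n+1}|=|z_n|$ for all $n$, hence $z=0$. Since $\Upsilon(0)\ne0$, there is none. Define
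\begin{align*}
z_n(s,x)&=e^{-i\lambda_n\rho}\int_{\mathbb T}\chi(\xi-s+\rho)x(\xi)\bar e_n(\xi)d\xi,\\
f(s,x)&=-p(s)\Big[e^{-i\lambda_1s}\Upsilon_1(z(s,x))e_1+\sum_{n\ge2}\Upsilon_n(z(s,x))e_n\Big].
\end{align*}
The map $s\mapsto z(s,\cdot)\in\mathcal L(X,\ell^2)$ is Lipschitz, so $f$ has the stated properties.

Let $\zeta_n=\int\chi w_*\bar e_n$. For $s\in J$ we have $z_n(s,x(s-\rho))=e^{-i\lambda_ns}\zeta_n$. Because $\lambda_{n+1}=2\lambda_n$,
$$f(s,x(s-\rho))(\eta+s)=-p(s)\sum_{n\ge1}\Upsilon_n(\zeta)e_n(\eta).$$
By (\ref{frozen}), $(\int\chi x(T)\bar e_n)_n=\zeta-\Upsilon(\zeta)\ne0$. The state $0$ is never reached.

(ii) Shrink $J$, before choosing $p$, until $\theta$ oscillates by less than $\delta$ on it. Take $v\in X$ supported in $(\max_J\theta-\delta,\min_J\theta)$ with $\int v=1$. Let $f(s,x)$ be the constant function $-p(s)\int xv$. The function $v_*=\int p(s)v(\cdot+\theta(s))ds$ is supported in $(-\delta,0)$ and has integral $1$. By (\ref{frozen}), $x(T)=w_*-\int w_*v_*$ on $(-\delta,0)$. So $\int x(T)v_*=0$ for every control.

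(iii) Let $a=T-r(T)$ and $2\delta<a$. Take $v$ supported in $(a-\delta,a)$ with $\int v=1$. Let $g(t,x)$ be the constant function $p(t)\int xv$, where $p$ is continuous, vanishes on $[0,a]$, and $p(T)=1$. Then $z=x+g$ solves (\ref{tr}) with $f=0$ and equals $x$ up to time $a$. As in (ii), $\int x(T)v(\cdot+a)=0$ for every control.
\end{proof}

Our last result concerns delayed terms as strong as $A$. Let $A$ be skew-adjoint with compact resolvent, and let $\Pi_n$, $n\ge0$, be the spectral projection of $|A|$ on $[n,n+1)$. We call $F\in\mathcal L(Z,X)$ \emph{almost diagonal} if
$$\|\Pi_mF\Pi_n\|\le(1+\min(m,n))\,c_{m-n}\qquad\text{for some }(c_j)\in\ell^1(\mathbb Z).$$
The operator $F=A$ is an example. Each $\Pi_mF$ extends boundedly to $X$. Consider
\begin{equation}\label{full}
x'(t)=Ax(t)+\alpha Fx(t-\rho(t))+h(t),\qquad x=0\ \text{on }(-\infty,0].
\end{equation}
A solution is a continuous $X$-valued function such that $\Pi_mx=S*(\alpha\Pi_mFx\circ\theta+\Pi_mh)$ for all $m$. If $\min\rho>0$, it is unique by the method of steps.

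\begin{theorem}\label{th4}
Let $A$ be skew-adjoint with compact resolvent, and let $\rho=\rho_0+\varepsilon_0\beta^{H'}$, with $\rho_0$ deterministic and H\"older continuous and $\varepsilon_0>0$. The following hold almost surely on the event $\{\min\rho>0\}$.
\begin{itemize}
\item[(i)] Let $H'<1/2$ and let $F$ be almost diagonal. For all $\alpha\in\R$ and $h\in L^2(0,T;X)$, equation (\ref{full}) has a solution, and $\|x\|_\infty\le C_\alpha\|h\|_{L^2}$. Suppose also that $(\mathcal H.6)$ holds with $B=0$, and take $h=Lu$. Then the range of $u\mapsto x(T)$ has finite codimension for every $\alpha$. It equals $X$ for all $\alpha$ outside a set with no finite accumulation point.
\item[(ii)] Let $H'\ge1/2$, let $\rho_0$ be constant, and let $\dim X=\infty$, $F=A$ and $\alpha\ne0$. If $\max\theta>0$, then (\ref{full}) has no solution for some $h\in L^2(0,T;X)$.
\end{itemize}
\end{theorem}
\begin{proof}
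\textbf{Step 1.} Let $H'<1/2$. Lemma \ref{lem3} holds with some $\nu>1$. Since $\theta$ is H\"older continuous of some order $\gamma_0$, translating the integrand by $\pi/\lambda$ also gives $|K(\lambda,\mu)|\le C\jb\mu\jb\lambda^{-\gamma_0}$. A geometric mean of the two bounds yields $\varepsilon\in(0,1)$ with
\begin{equation}\label{Kb}
|K(\lambda,\mu)|\le C\jb\lambda^{-\varepsilon}\jb\mu^{-1-\varepsilon}.
\end{equation}
Splitting the integrals at $|\mu|=n/2$ and $|\mu|=2n$, we have
\begin{equation}\label{ints}
\int_\R\frac{d\mu}{\jb\mu^{1+\varepsilon}\jb{|\mu|-n}}\le\frac C{\jb n},\qquad\int_\R\frac{d\mu}{\jb\mu^{\varepsilon}\jb{|\mu|-n}}\le\frac C{\jb n^{\varepsilon/2}} .
\end{equation}

Define recursively
$$h_{0,n}=\Pi_nh,\qquad x_k=\sum_nS*h_{k,n},\qquad h_{k+1,m}=\Pi_mFx_k\circ\theta .$$
Let $b_k(n)=\sup_\lambda\|\hat h_{k,n}(\lambda)\|$. Then $\|b_0\|_{\ell^2}\le\sqrt T\|h\|_{L^2}$, and the series for $x_0$ converges uniformly. Suppose that $b_k\in\ell^2$ and that the series for $x_k$ converges uniformly.

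The spectral theorem gives $\|\hat S_T(\mu)\Pi_n\|\le C\jb{|\mu|-n}^{-1}$. Thus $\hat S_T\hat h_{k,n}$ is integrable, and Fourier inversion for $S_T*h_{k,n}$ gives
$$\hat h_{k+1,m}(\lambda)=\frac1{2\pi}\sum_n\Pi_mF\Pi_n\int_\R K(\lambda,\mu)\hat S_T(\mu)\hat h_{k,n}(\mu)d\mu .$$
By (\ref{Kb}) and the first bound in (\ref{ints}),
$$\|\hat h_{k+1,m}(\lambda)\|\le C\jb\lambda^{-\varepsilon}\sum_nc_{m-n}b_k(n).$$
Young's inequality gives $\|b_{k+1}\|_{\ell^2}\le C\|b_k\|_{\ell^2}$. Fourier inversion and the second bound in (\ref{ints}) give
\begin{equation}\label{gain}
\|S*h_{k+1,m}\|_{\mathcal C([0,T];X)}\le C\jb m^{-\varepsilon/2}\sum_nc_{m-n}b_k(n).
\end{equation}
The orthogonal series for $x_{k+1}$ therefore converges uniformly, and the induction continues.

Since $x_k(t)=0$ for $t\le k\min\rho$, the sum $x=\sum_k\alpha^kx_k$ is finite. It solves (\ref{full}) and satisfies the stated bound.

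\textbf{Step 2.} For $h=Lu$ we have $x(T)=W_\alpha u$, where $W_\alpha=W+\sum_{k\ge1}\alpha^kW^{(k)}$ and $W^{(k)}u=x_k(T)$. The $\Pi_m$ have finite rank, so (\ref{gain}) shows that each $W^{(k)}$ is compact. Hence $W_\alpha W^{-1}-I$ is a polynomial in $\alpha$ with compact coefficients, vanishing at $\alpha=0$. The Fredholm alternative and the analytic Fredholm theorem complete the proof of (i).

\textbf{Step 3.} Let $H'\ge1/2$. Choose eigenvalues $i\lambda_n$ of $A$ with $\lambda_{n+1}\ge2\lambda_n>0$, and put $\mu_n=\varepsilon_0\lambda_n$ and $\beta=\beta^{H'}$. We claim that almost surely, for every interval $I=[t_0,t_0']\subset(0,T)$ with rational endpoints,
\begin{equation}\label{blow}
\sup_n\,\sup_{t\in I}\ \mu_n\Big|\int_{t_0}^te^{i\mu_n\beta(s)}ds\Big|=\infty .
\end{equation}

Suppose first that $H'>1/2$. Let $\ell_n=\mu_n^{-b}$ with $0<b<2-1/H'$, and let $J_n$ be the integral in (\ref{blow}) with $t=t_0+\ell_n$. For large $n$ we have $\ell_n\ge\mu_n^{-1/H'}$. A direct computation and (\ref{lnd}) give
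$$\E|J_n|^2\ge c\,\ell_n\mu_n^{-1/H'},\qquad\E|J_n|^4\le C\ell_n^2\mu_n^{-2/H'} .$$
Since $\mu_n^{2-1/H'}\ell_n\to\infty$, the Paley--Zygmund inequality shows that $\limsup\mu_n|J_n|=\infty$ with positive probability. This event belongs to the germ $\sigma$-field of the fractional Brownian motion $\beta(t_0+\cdot)-\beta(t_0)$, so it has probability one.

Suppose now that $H'=1/2$. It\^o's formula gives
$$\mu_n\int_Ie^{i\mu_n\beta}ds=2i\int_Ie^{i\mu_n\beta}d\beta+O(1/\mu_n).$$
Let $M_n=\int_I\cos(\mu_n\beta)d\beta$ and fix $N$. The matrix of quadratic covariations of $M_{n+1},\dots,M_{n+N}$ is bounded. By (\ref{lnd}), it converges in probability to $|I|/2$ times the identity as $n\to\infty$. By the martingale central limit theorem, these variables converge in law to $N$ independent centred Gaussians of variance $|I|/2$. For every $a>0$ we deduce that $\mathbb P(\sup_n|M_n|\le a)\le q_a^N$, with $q_a<1$. Letting $N\to\infty$ proves (\ref{blow}).

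\textbf{Step 4.} Suppose that (\ref{full}), with $F=A$, has a solution for every $h$. The modes decouple, so the closed graph theorem gives $\|x\|_\infty\le C\|h\|_{L^2}$, also for complex $h$.

Let $t_1=\inf\{t:\theta(t)>0\}$. Then $x=S*h$ on $[0,t_1]$, and $\theta(t)\le t_1$ for $t\le t_1+\min\rho$. Choose a rational interval $I\subset(0,T)$ lying before $t_1+\min\rho$, and $\delta>0$ with $\theta>\delta$ on $I$. Take $h(t)=\delta^{-1}1_{[0,\delta]}(t)e^{i\lambda_nt}v_n$, where $v_n$ is a unit eigenvector for $i\lambda_n$. On $I$ we have
$$\frac d{dt}\big(e^{-i\lambda_nt}x(t)\big)=i\alpha\lambda_ne^{-i\lambda_n\rho(t)}v_n .$$
The norm of $h$ does not depend on $n$, so this contradicts (\ref{blow}).
\end{proof}

\section{Examples}

We illustrate the results with wave equations. A heat equation with memory on a bounded interval would not do: its resolvent operator is compact for $t>0$ \citep{Desch}, so $W$ is compact and $(\mathcal H.6)$ fails.

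\textbf{Example 1.} Let $G\subset\R^d$ be a smooth bounded domain. Let the open set $\mathcal O\subset G$ and the time $T$ satisfy the geometric control condition of \cite{BLR}. Consider
\begin{equation}\label{ex1}
\left\{\begin{aligned}
&\partial_t^2y=\Delta y+\Phi(y,\nabla y,\partial_ty)(t-\rho(t))+1_{\mathcal O}u+\sigma_0\dot B^H&&\text{in }(0,T)\times G,\\
&y=0&&\text{on }(0,T)\times\partial G,
\end{aligned}\right.
\end{equation}
where $\Phi:\R^{d+2}\to\R$ is continuous with at most linear growth, and $\sigma_0\in\mathcal L_2^0(Y,H_0^1(G))$.

Take $X=H_0^1(G)\times L^2(G)$, $A(y,v)=(v,\Delta y)$, $Lu=(0,1_{\mathcal O}u)$, $\sigma=(0,\sigma_0)$ and $f(y,v)=(0,\Phi(y,\nabla y,v))$. Then $(\mathcal H.1)$--$(\mathcal H.6)$ hold with $B=g=0$. If $\Phi(z)=o(|z|)$ at infinity, $c_f$ can be chosen arbitrarily small.

By Theorems \ref{th1} and \ref{th3}, for almost every continuous delay the system (\ref{ex1}) is controllable for all sublinear $\Phi$. This includes $\Phi=\alpha\sin(\partial_ty)$ for every $\alpha$, and the non-Lipschitz function $\Phi=|\nabla y|^{1/2}$. For the same delays and any $\Phi$ of linear growth, it is controllable modulo a finite-dimensional subspace. A viscoelastic term $\int_0^tb(t-s)\Delta y(s)ds$ with $b\in\mathcal C^1$ satisfies $(\mathcal H.2)$, and may be added whenever the resulting linear equation satisfies $(\mathcal H.6)$.

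\textbf{Example 2.} On a compact connected Riemannian manifold without boundary, let $a$ be a smooth function and let $(\mathcal O,T)$ satisfy the geometric control condition \citep{Rauch,BLR}. Consider, with zero history,
\begin{equation}\label{ex2}
\partial_t^2y=\Delta y-y+\alpha\,\mathrm{div}\big(a\nabla y(t-\rho(t))\big)+1_{\mathcal O}u .
\end{equation}
The generator is skew-adjoint on $H^1\times L^2$, and $|A|$ acts on each component as $\mathcal D=(1-\Delta)^{1/2}$. Let $\pi_n$ be the spectral projection of $\mathcal D$ on $[n,n+1)$. Since $\|(\mathcal D-n-\frac12)\pi_n\|\le\frac12$, every operator $P$ on smooth functions satisfies
$$(|m-n|-1)\,\|\pi_mP\pi_n\|\le\|\pi_m[\mathcal D,P]\pi_n\| .$$
All iterated commutators of $\mathcal D$ with $P=\mathrm{div}(a\nabla\cdot)$ are pseudodifferential operators of order two. Hence $F(y,v)=(0,Py)$ satisfies $\|\Pi_mF\Pi_n\|\le C_N\jb n\jb{m-n}^{-N}$ for every $N$, and is almost diagonal.

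Let $\rho$ be as in Theorem \ref{th4}, with $H'<1/2$. Almost surely on $\{\min\rho>0\}$, equation (\ref{ex2}) is well posed in the energy space for every $\alpha$. It is exactly controllable at time $T$ for all $\alpha$ outside a discrete set.

\end{document}
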